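# Exponential Families That Share the Same Normalized Maximum Likelihood Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The complexity term of the normalized maximum likelihood (NML) code length is the integral of one function on the parameter space, the density of the maximum likelihood estimator (MLE) at the true parameter. Previous work calculates this function from the model. We study the converse problem for exponential families in any dimension $K$: which models have exactly the same function? If the MLE exists almost surely, then such models within a bounded density ratio of a given one correspond bijectively to the bounded functions with an unbiased MLE, modulo affine functions. For the normal model with unknown mean and variance, they form a copy of $L^\infty(\mathbb R)/\mathbb R$. We also solve the problem with no boundedness restriction in two cases. If the complexity is finite, we characterize the possible NML distributions and show that they determine the model exactly when its convex support is a simplex. If the function is asymptotically constant on $\mathbb R^K$, the models are classified by a covariance matrix at infinity.

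## I. Introduction

Model selection by the minimum description length principle weighs the fit of a model against its complexity. In the NML code length [2], the complexity is the logarithm of the integral of the maximized likelihood. Since this integral may diverge, it is often weighted by a luckiness function $v$ of the MLE $\hat\theta$.

The weighted integral can be moved from the data space to the parameter space:
$$\int_{\mathcal X}p_{\hat\theta(x)}(x)\,v(\hat\theta(x))\,dx=\int_\Theta g(\theta)\,v(\theta)\,d\theta. \tag{1}$$
Here $g(\theta)$ is the density at $\theta$ of the MLE when the true parameter is $\theta$. The discrete version of (1) is due to Barron, Rissanen and Yu [3] and Rissanen [4]. Suzuki, Fukuzawa and Yamanishi [1] proved the continuous version by the coarea formula, and Lau and Choi [5] developed it for non-smooth models.

The density of the MLE depends on two variables, the true parameter and the estimate, but (1) uses only its diagonal. Knowing this diagonal is equivalent to knowing the complexity for every luckiness. This leads to our question: **how much of a model does $g$ determine, and what exactly does it forget?**

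We answer the question for exponential families. Call two families *twins* if they have the same $g$. The equation for twins is nonlinear and nonlocal. Our key idea is to follow the Markov chain that repeatedly draws data from the fitted distribution and fits the model again. The relative entropy between two twins telescopes along this chain, which reduces the nonlinear equation to a linear one.

We obtain the following results, which to our knowledge are new.

- Bounded twins are in bijection with bounded functions whose MLE is unbiased, modulo affine functions (Theorem 3). In particular, the normal model has an infinite-dimensional space of twins.
- When the complexity is finite, we find all possible NML distributions and all models with a given one (Theorem 6).
- When $g$ is asymptotically constant on $\mathbb R^K$, we find all models with this $g$. They form a family with $K(K+1)/2-1$ parameters (Theorem 7).

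Section II gives the definitions, and Section III explains why earlier results do not answer the question. Section IV develops the key idea, and Section V presents the theorems. The longest proof, that of Theorem 7, is in the Appendix.

## II. Notation and Definitions

### A. Notation

We write $\mathcal L^K$ for Lebesgue measure, $B_r(x)$ for a Euclidean ball, $B_r=B_r(0)$, and $|z|_A^2=z^\top Az$. The Legendre transform of $f$ is $f^*$, and
$$D_f(y,x)=f(y)-f(x)-\nabla f(x)\cdot(y-x).$$

### B. Exponential Families

Consider a model with densities proportional to $e^{\eta\cdot s(x)}$ with respect to a base measure on $\mathcal X$. As in [1], $\mathcal X$ may be a space of sequences of a fixed length. The complexity depends only on the pushforward $\nu$ of the base measure by $s$, so we work with $\nu$.

**Definition 1** (family and potential). Let $\nu$ be a measure on $\mathbb R^K$ that is not concentrated on a hyperplane. Suppose that $\Lambda(\eta)=\log\int e^{\eta\cdot y}d\nu(y)$ is finite exactly on a nonempty open set. The *family* generated by $\nu$ consists of the distributions $e^{\eta\cdot y-\Lambda(\eta)}\nu(dy)$. The *potential* of $\nu$ is $u=\Lambda^*$.

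Thus "family" always means a full regular natural exponential family. We use the following standard facts [7]. Let $\Theta$ be the interior of the convex hull of the support of $\nu$.

- The members are parametrized by their means $\theta\in\Theta$. We denote them by $P_\theta$.
- The function $u$ is finite and smooth on $\Theta$, and $P_\theta$ has covariance $(\nabla^2u(\theta))^{-1}$.
- For $\theta\in\Theta$, the function $\eta\mapsto\eta\cdot\theta-\Lambda(\eta)$ has compact superlevel sets.
- The other generators of the family are the measures $e^{-\ell}\nu$ with $\ell$ affine. Their potentials are $u+\ell$.

In the mean parametrization the MLE is the statistic itself, so $P_\theta$ is also the distribution of $\hat\theta$.

### C. Complexity Measure and Twins

The maximized likelihood of $y$ with respect to $\nu$ is $e^{u(y)}$.

**Definition 2** (complexity measure and twins). The *complexity measure* of the family is $S=e^u\nu$. It does not depend on the generator. Families with the same $S$ are *twins*, and a family counts as its own twin. A twin is *bounded* if it has a generator $e^{-w}\nu$ with $w$ bounded.

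The left side of (1) equals $\int v\,dS$, and $S=g\,\mathcal L^K$ in the continuous case. If $S$ is finite, its normalization is the NML distribution of the statistic. Whenever $u$ is finite $\nu$-almost everywhere, the definitions give
$$P_\theta(dy)=e^{-D_u(y,\theta)}\,S(dy),\qquad\theta\in\Theta. \tag{2}$$

## III. Limitation of Previous Work

### A. Exact Results

The factorization (2) is well known, and its first factor determines the second [8]. We need the opposite direction. The works [1], [3]–[6] calculate $S$ from the model, and Grünwald and Harremoës [9] study when it is finite. The works [10], [11] ask when NML prediction is Bayesian. These results do not compare different models with the same $S$.

### B. Asymptotic Results

For large samples, $g$ is close to $(2\pi)^{-K/2}\sqrt{\det\nabla^2u}$, as in Rissanen's formula [12]. This suggests the Monge–Ampère equation, whose entire solutions were classified for various right-hand sides by Caffarelli and Li [13], [14], extending the Jörgens–Calabi–Pogorelov theorem. We borrow from their method in the Appendix. At a fixed sample size, however, twins need not have the same Fisher determinant.

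**Example 1.** For $0<a<1$, let $\nu$ give mass $a$ to each of $\pm(1,1)$, mass $1-a$ to each of $\pm(1,-1)$, and mass $1$ to the origin. The maximized probability of each corner is $1$. By symmetry, that of the origin is attained at $\eta=0$ and equals $1/3$. Hence all these families are twins. The covariance of $P_0$ has determinant $16a(1-a)/9$, which depends on $a$.

## IV. Key Idea: Iterating the Estimator

In this section we assume $\nu(\mathbb R^K\setminus\Theta)=0$, meaning that the MLE exists almost surely. Every continuous family satisfies this assumption. Then $Pf(\theta)=\int f\,dP_\theta$ defines a Markov operator on $\Theta$. Its chain $\theta_{n+1}\sim P_{\theta_n}$ is the iterated parametric bootstrap (cf. [15]).

**Definition 3** (unbiased function). A bounded Borel function $\psi$ on $\Theta$ is *unbiased* if $P\psi=\psi$, that is, if $\mathbb E_\theta\,\psi(\hat\theta)=\psi(\theta)$ for all $\theta$. We denote the vector space of these functions by $\mathcal U$.

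### A. Relative Entropy Between Twins

**Lemma 1.** *Let $u_1,u_2$ be potentials of twins, with Markov operators $P^{(1)},P^{(2)}$. If $w=u_2-u_1$ is $P^{(1)}_\theta$-integrable, then*
$$\mathrm{KL}\big(P^{(1)}_\theta\,\|\,P^{(2)}_\theta\big)=P^{(1)}w(\theta)-w(\theta).$$

*Proof.* By (2), the log-likelihood ratio is $D_w(y,\theta)$. Its linear term integrates to zero because $P^{(1)}_\theta$ has mean $\theta$. ∎

### B. Twins as Fixed Points

For a bounded Borel function $w$ on $\Theta$, define $Tw$ by requiring that $e^{-w}\nu$ have potential $u+Tw$ on $\Theta$. Explicitly,
$$Tw(\theta)=\sup_{\xi\in\mathbb R^K}\Big\{-\log\int e^{\xi\cdot(y-\theta)-w(y)}\,P_\theta(dy)\Big\}. \tag{3}$$
In mathematical finance, (3) is known as an exponential-utility indifference price [16].

**Lemma 2.** *The operator $T$ has the following properties.*

1. *It is monotone, $T0=0$, and $T(w+\ell)=Tw+\ell$ for bounded affine $\ell$. In particular, it is nonexpansive in the supremum norm.*
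2. *We have $-\log Pe^{-w}\le Tw\le Pw$.*
3. *If $w_n\downarrow w$ boundedly, then $Tw_n\downarrow Tw$.*
4. *The map $w\mapsto e^{-w}\nu$ identifies the bounded fixed points of $T$, modulo bounded affine functions, with the bounded twins.*

*Proof.* Property 1 follows from the definition. For Property 2, take $\xi=0$ in (3) for the lower bound, and use Jensen's inequality for the upper bound.

For Property 3, the functions of $\xi$ in (3) decrease with $n$ to the function associated with $w$. They have compact superlevel sets, so their maxima converge to the maximum of the limit.

For Property 4, the complexity measure of $e^{-w}\nu$ is $e^{Tw-w}S$. It equals $S$ exactly when $Tw=w$ almost everywhere. Since $T$ ignores $\nu$-null sets, replacing $w$ by $Tw$ then gives a fixed point that generates the same family. If two fixed points generate the same family, they differ almost everywhere by an affine function, which must be bounded on $\Theta$. Applying $T$ shows that they differ by it everywhere. ∎

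## V. Main Results

### A. Bounded Twins of a General Family

**Theorem 3** (twins and unbiased functions). *Suppose that the MLE exists almost surely. The pointwise limits*
$$\psi=\lim_{n\to\infty}P^nw,\qquad w=\lim_{n\to\infty}T^n\psi$$
*define mutually inverse bijections between the bounded fixed points $w$ of $T$ and the functions $\psi\in\mathcal U$. Corresponding pairs satisfy*
$$\sup_\Theta(w_1-w_2)=\sup_\Theta(\psi_1-\psi_2). \tag{4}$$
*Consequently, the bounded twins are in bijection with $\mathcal U/\{\text{bounded affine functions}\}$.*

**Remark 1.** By (4), the bijection preserves order and distance. No smallness of $w$ is required. The device of labeling a solution of a nonlinear equation by its least harmonic majorant is familiar from semilinear elliptic equations [17].

*Proof.* Let $w$ be a bounded fixed point. By Lemma 2, $w\le Pw$, so $P^nw$ increases to some $\psi\in\mathcal U$. Let $\mathbb P_\theta$ be the law of the chain started at $\theta$. Since $\psi-w\ge0$ and $P^n(\psi-w)\to0$,
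$$(\psi-w)(\theta_n)\to0\quad\text{in }\mathbb P_\theta\text{-probability}. \tag{5}$$

Let $P^w$ and $\mathbb P^w_\theta$ be the operator and the path law of the twin generated by $e^{-w}\nu$. Lemma 1 gives
$$\mathrm{KL}(P^w_\theta\|P_\theta)=w(\theta)-P^ww(\theta).$$
By the chain rule, the relative entropy of the first $n$ steps is $w(\theta)-(P^w)^nw(\theta)\le2\|w\|_\infty$. The likelihood ratios are therefore uniformly integrable, and $\mathbb P^w_\theta\ll\mathbb P_\theta$ on the space of infinite paths.

Now take two fixed points $w_1,w_2$. By this absolute continuity, (5) holds for both of them in $\mathbb P^{w_2}_\theta$-probability. Iterating Lemma 1, we obtain at each $\theta$
$$w_1-w_2\le(P^{w_2})^n(w_1-w_2)\le\sup(\psi_1-\psi_2)+o(1).$$
This proves "$\le$" in (4). The reverse inequality follows from $\psi_i=\lim P^nw_i$. In particular, $w\mapsto\psi$ is injective.

For surjectivity, let $\psi\in\mathcal U$. Then $T\psi\le P\psi=\psi$, so $T^n\psi$ decreases to a function $w\ge\inf\psi$. By Lemma 2, $w$ is a fixed point, and induction gives $T^n\psi\ge-\log P^ne^{-\psi}$.

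A centered variable $Y$ with $|Y|\le2\|\psi\|_\infty$ satisfies $\log\mathbb Ee^{-Y}\le C\,\mathbb EY^2$, where $C$ depends only on $\|\psi\|_\infty$. Taking $Y=\psi(\theta_n)-\psi(\theta)$ yields
$$0\le\psi-T^n\psi\le C\big(P^n(\psi^2)-\psi^2\big).$$
By Jensen's inequality, $P^n(\psi^2)$ increases to some $\chi\in\mathcal U$. Thus $0\le\psi-w\le C(\chi-\psi^2)$. Since $P^n(\chi-\psi^2)\to0$, we conclude that $P^nw\to\psi$.

Both maps commute with adding a bounded affine function, which gives the last assertion. ∎

**Proposition 4.** *Under the same assumption, if $\overline\Theta$ has $k$ distinct exposed points, then $\dim\mathcal U\ge k$. Hence a family with bounded $\Theta$ can be determined by $S$ only if $\overline\Theta$ is a simplex.*

*Proof.* For each exposed point $e_i$, choose an affine function $\ell_i\ge0$ on $\overline\Theta$ that vanishes there only at $e_i$. For small $t>0$, the convex functions $f_i=(1-\ell_i/t)_+$ have disjoint supports in $\overline\Theta$. By Jensen's inequality, $P^nf_i$ increases to some $\psi_i\in\mathcal U$. We have $\psi_i\ge f_i$ and $\sum_i\psi_i\le1$. Therefore $\psi_i(\theta)\to\delta_{ij}$ as $\theta\to e_j$, and the $\psi_i$ are linearly independent.

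The affine functions have dimension $K+1$. By Straszewicz's theorem [18, Thm. 18.6], a convex body with at most $K+1$ exposed points is a simplex. ∎

For the multivariate normal model with unknown mean and covariance, whose complexity is calculated in [6], every point $(m,mm^\top)$ is exposed. That model thus has an infinite-dimensional space of twins. In the univariate case we can list all the bounded ones.

**Proposition 5** (normal model). *For $N\ge2$ observations from $\mathcal N(m,\sigma^2)$ with both parameters unknown, the bounded twins are in bijection with $L^\infty(\mathbb R)/\mathbb R$.*

The chain here is a random walk on the affine group, whose bounded harmonic functions belong to a classical theory [19]. We include a direct argument.

*Proof.* One step of the chain is $(m,\sigma)\mapsto(m+\sigma Z/\sqrt N,\ \sigma R)$, where $Z\sim\mathcal N(0,1)$ and $NR^2\sim\chi^2_{N-1}$ are independent. The sequence $m_n$ is a martingale with $\mathbb E(m_n-m)^2\le\sigma^2$. Almost surely $(m_n,\sigma_n)\to(m+\sigma W,0)$, where
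$$W=N^{-1/2}\sum_{n\ge1}R_1\cdots R_{n-1}Z_n$$
has a density. For $\varphi\in L^\infty(\mathbb R)$, the function
$$\psi(m,\sigma)=\mathbb E\,\varphi(m+\sigma W) \tag{6}$$
is unbiased by the Markov property. It determines $\varphi$, which is its limit in $L^1_{\rm loc}$ as $\sigma\to0$.

Conversely, let $\psi\in\mathcal U$. It is continuous, because $\theta\mapsto P_\theta$ is continuous in total variation. Mollifying in $m$ gives $\psi_\varepsilon\in\mathcal U$ that is $L$-Lipschitz in $m$ for some $L=L(\varepsilon)$. From $\psi_\varepsilon=P^n\psi_\varepsilon$ we get
$$|\psi_\varepsilon(m,\sigma)-\mathbb E\,\psi_\varepsilon(m,\sigma R_1\cdots R_n)|\le L\sigma.$$
The variable $\log R$ has a density and finite variance, so its sums obey the central limit theorem in total variation. Hence the total variation distance between the laws of $\sigma R_1\cdots R_n$ and $\sigma'R_1\cdots R_n$ tends to zero. It follows that
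$$|\psi_\varepsilon(m,\sigma)-\psi_\varepsilon(m,\sigma')|\le L(\sigma+\sigma').$$
So $\psi_\varepsilon(\cdot,\sigma)$ has a uniform limit $\varphi_\varepsilon$ as $\sigma\to0$. Letting $n\to\infty$ in $\psi_\varepsilon=P^n\psi_\varepsilon$ gives (6) for this pair. A weak-* limit point of $\varphi_\varepsilon$ as $\varepsilon\to0$ gives (6) for $\psi$.

The only bounded affine functions of $(m,m^2+\sigma^2)$ are constants, so Theorem 3 completes the proof. ∎

### B. Families with Finite Complexity

When the NML distribution exists without luckiness, we can find all twins and also all possible $S$. The measure may have discrete and continuous parts.

**Theorem 6** (finite complexity). *A finite measure $S$ on $\mathbb R^K$ is the complexity measure of a family if and only if*

1. *the convex hull of its support is a $K$-dimensional polytope,*
2. *each vertex has mass exactly $1$, and*
3. *every other point has mass less than $1$.*

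*In that case, let $\mathcal V$ be the vertex set. For each $\varphi:\mathcal V\to\mathbb R$, exactly one generator $\nu$ has complexity measure $S$ and satisfies $\nu(\{a\})=e^{-\varphi(a)}$ for all $a\in\mathcal V$. Hence the families with complexity measure $S$ are parametrized by $\mathbb R^{|\mathcal V|-K-1}$.*

**Example 2.** By Condition 2, the NML distribution of the statistic determines $S$. It therefore determines the family exactly when the polytope is a simplex. This holds for the multinomial model at every sample size. The model of two independent coins has a square as its polytope, so at every sample size it has exactly a one-parameter family of twins.

*Proof.* We begin with a formula on faces. Suppose that a finite measure $\nu$ is carried by a $K$-dimensional polytope and charges all its vertices. Let $x$ lie in the relative interior of a face $G$, possibly the polytope itself. Adding to $\eta$ a large multiple of a vector that exposes $G$ shows that
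$$u(x)=\max_\eta\Big\{\eta\cdot x-\log\int_Ge^{\eta\cdot y}d\nu(y)\Big\}. \tag{7}$$
The maximum is attained because $\nu$ charges the vertices of $G$. In particular, $u(a)=-\log\nu(\{a\})$ at each vertex $a$. Thus $u$ is finite, convex and lower semicontinuous on the polytope, and so it is continuous there [18, Thm. 10.2].

*Necessity.* If $S$ is finite, all densities $e^{\eta\cdot y-\Lambda(\eta)}$ are dominated by $e^u\in L^1(\nu)$. As $\eta$ approaches a boundary point of the domain of $\Lambda$, they would tend to zero pointwise, contradicting dominated convergence. Hence $\Lambda$ is finite everywhere.

Fix a unit vector $\xi$, and let $b\le\infty$ be the essential supremum of $\xi\cdot y$. As $t\to\infty$, the density at $\eta=t\xi$ tends to zero on $\{\xi\cdot y<b\}$. Dominated convergence forces $b<\infty$ and $S(\{\xi\cdot y=b\})\ge1$. So $\overline\Theta$ is compact, and each of its exposed points has $S$-mass at least $1$. There are finitely many such points, and by Straszewicz's theorem $\overline\Theta$ is a polytope whose vertices are atoms of $\nu$.

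Now (7) applies, and $S$ is equivalent to $\nu$. It also shows that $S(\{x\})$ is the probability of $\{x\}$ under an exponential tilt of $\nu|_G$. This probability is $1$ if $G$ is a vertex, and is less than $1$ otherwise.

*Uniqueness.* Let $\nu_1,\nu_2$ have the same $S$ and the same vertex masses. Put $w=u_1-u_2$, so that $\nu_1=e^{-w}\nu_2$ and $w=0$ on $\mathcal V$. Suppose that $w$ attains its maximum $M$ at $x$, in the relative interior of $G$. Let $\eta$ attain (7) for $u_1$. Using the same $\eta$ for $u_2$ gives
$$\int_Ge^{\eta\cdot y}\big(e^{-w(y)}-e^{-M}\big)\,d\nu_2(y)\le0.$$
The integrand is nonnegative, so $w=M$ at the vertices of $G$. Thus $M=0$. By symmetry, $w=0$.

*Existence.* Set $\nu_0=\sum_{a\in\mathcal V}e^{-\varphi(a)}\delta_a$. Given $\nu_n$, with log-Laplace transform $\Lambda_n$ and potential $u_n$, set $\nu_{n+1}=e^{-u_n}S$. By (7) and Condition 2, each $\nu_n$ is finite and has the prescribed vertex masses. Since $\nu_1\ge\nu_0$, induction shows that $\nu_n$ increases and $u_n$ decreases. In particular,
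$$e^{u_n}\nu_n\le S. \tag{8}$$

We claim that $m_n=\Lambda_n(0)$ is bounded. Suppose instead that $m_n\to\infty$. The convex functions $H_n(\eta)=\Lambda_n(m_n\eta)/m_n$ are uniformly Lipschitz, so a subsequence converges locally uniformly to a convex $H$ with $H(0)=1$. Let $H$ be differentiable at $\eta$, and put $x=\nabla H(\eta)$. Let $\pi_n$ be the normalized tilt of $\nu_n$ with parameter $m_n\eta$. For any $\xi$ and any $t,\varepsilon>0$, Chernoff's bound gives
$$\pi_n\{\xi\cdot(y-x)>\varepsilon\}\le\exp\big(m_n[H_n(\eta+t\xi)-H_n(\eta)-t\,\xi\cdot x-t\varepsilon]\big).$$
For small $t$ the right side tends to zero, so $\pi_n$ converges weakly to $\delta_x$.

By (8) we have $\pi_n\le S$, and $S(B_r(x)\setminus\{x\})\to0$ as $r\to0$. Therefore $\pi_n(\{x\})\to1$ and $S(\{x\})\ge1$. By Condition 3, $x$ is a vertex. The convergence $\pi_n(\{x\})\to1$ now reads
$$m_n\,\eta\cdot x-\varphi(x)-\Lambda_n(m_n\eta)\to0,$$
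so $H(\eta)=\eta\cdot x$. Points of differentiability are dense, and letting $\eta\to0$ among them gives $H(0)=0$. This contradiction proves the claim.

Hence $\nu_n$ increases to a finite measure $\nu$. Since $\eta\cdot y$ is maximized at a vertex,
$$1\le e^{\Lambda(\eta)-\Lambda_n(\eta)}\le1+e^{\max\varphi}\,(\nu-\nu_n)(\mathbb R^K).$$
Thus $\Lambda_n\to\Lambda$ uniformly, and $u_n\to u=\Lambda^*$ uniformly on the polytope. The recursion gives $\nu=e^{-u}S$, as required.

Finally, by uniqueness, two functions $\varphi$ give the same family exactly when they differ by an affine function. ∎

### C. Families on the Whole Space

So far, twins have been labeled by data on the boundary of $\Theta$. The next theorem treats $\Theta=\mathbb R^K$ and includes unbounded twins. It assumes neither continuity of $g$ nor any growth condition on the family.

**Theorem 7** (asymptotically constant complexity). *Let $K\ge2$. Let $g$ be a positive Borel function on $\mathbb R^K$ such that $\log(g/c)$ is bounded and belongs to $L^p$, for some $c>0$ and $1\le p<\infty$.*

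1. *For each family with complexity measure $g\,\mathcal L^K$, the law of $\hat\theta-\theta$ converges in total variation to a normal law $\mathcal N(0,\Sigma)$ as $|\theta|\to\infty$, and $\det(2\pi\Sigma)=c^{-2}$.*
2. *Each positive definite $\Sigma$ with $\det(2\pi\Sigma)=c^{-2}$ arises from exactly one such family.*

**Remark 2** (limitations and future work). All results concern a fixed data space, and a twin of an i.i.d. model need not be i.i.d. Outside the settings of Theorems 6 and 7, we classify only bounded twins. We do not know all unbounded twins of the normal model, or whether the complexity measures at two sample sizes determine an i.i.d. model.

## VI. Conclusion

We have studied the information lost when an exponential family is replaced by its NML complexity for every luckiness. Among bounded changes of the model, the loss is exactly the space of unbiased functions modulo affine ones. For finite complexity it consists of the vertex weights, and for asymptotically constant complexity it is the shape of the covariance at infinity. Even the standard normal model shares its exact complexity with an infinite-dimensional space of other models.

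## Appendix: Proof of Theorem 7

A linear change $L$ of the statistic replaces $g$ by $g\circ L^{-1}/|\det L|$. We may therefore assume $c=c_0:=(2\pi)^{-K/2}$, and the condition on $\Sigma$ becomes $\det\Sigma=1$. Write $Q(y)=|y|^2/2$ and $\gamma=c_0e^{-Q}$.

The existence proof needs estimates under the more general hypothesis
$$0<g\le Bc_0,\qquad|g/c_0-1|\le F+\tau,\qquad\|F\|_{L^p}\le B, \tag{H}$$
where $F\ge0$ and $\tau\ge0$. This hypothesis is invariant under volume-preserving affine maps. The function in the theorem satisfies it with $\tau=0$. In estimates under (H), constants $C$ depend only on $K,p,B$.

We record two bounds. By (2), the density of $P_\theta$ is at most $Bc_0$. Since the normal law maximizes entropy for a given covariance,
$$\det\nabla^2u\le C. \tag{9}$$
By the inequalities of Young and Chebyshev,
$$\mathcal L^K\Big\{x:\int_{B_\rho(x)}F\ge\delta\Big\}\le(C\rho^K/\delta)^p. \tag{10}$$

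### A. Facts on the Monge–Ampère Equation

Let $O$ be open and convex with $B_1\subset O\subset B_K$, and put $d(z)=\operatorname{dist}(z,\partial O)$. We use three classical facts; see [20].

- **(M1)** If $U\in C(\overline O)\cap C^2(O)$ is convex, vanishes on $\partial O$ and has $\det\nabla^2U\le M$, then $|U|\le C_K(Md)^{1/K}$.
- **(M2)** There is a unique convex $\Phi\in C(\overline O)\cap C^\infty(O)$ with $\det\nabla^2\Phi=1$ and $\Phi=0$ on $\partial O$. On $\{\Phi\le-s\}$, its derivatives are bounded in terms of $K$, $s$ and their order. Comparison with $Q-1/2$ gives $\Phi(0)\le-1/2$.
- **(M3)** On $O_s=\{\Phi<-s\}$, Pogorelov's estimate holds: $|\Phi+s|\,\|\nabla^2\Phi\|\le C_K(1+\sup_{O_s}|\nabla\Phi|^2)$.

They imply that, for some $\beta=\beta(K)$,
$$\|\nabla^2\Phi\|+\|(\nabla^2\Phi)^{-1}\|+\|\nabla^3\Phi\|\le Cd^{-\beta}. \tag{11}$$
Indeed, fix $z$ and put $s=d(z)/(4K)$. Convexity gives $\Phi(z)\le-2s$. By (M1), $d\ge s^K/C$ on $O_s$, so $|\nabla\Phi|\le Cs^{-K}$ there. Then (M3) bounds the Hessian at $z$, and the equation bounds its inverse. By these two bounds, a set $\{D_\Phi(\cdot,z)<d(z)^{\beta'}/C\}$ with $\beta'$ large lies in $B_{d(z)/2}(z)$ and contains a ball whose radius is a constant times a power of $d(z)$. Normalizing this set affinely and applying (M2) bounds the third derivatives.

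### B. The Potential Is Quadratic at Large Scales

**Lemma 8.** *Let $g\le Bc_0$, $0<m\le B$, $0<\delta\le1$ and $\lambda\in[1/2,2]$. Let $A$ be positive definite with $\det A=1$. Suppose that $|g/c_0-m|\le F+\tau$ on $E=\{y:|y-x|_A\le1/\delta\}$, and put $\kappa=\delta+\tau+\int_EF$.*

1. *If $D_u(y,x)\ge\frac\lambda2|y-x|_A^2$ on $E$, then $m\lambda^{-K/2}\ge1-C\kappa$.*
2. *If $D_u(y,x)\le\frac\lambda2|y-x|_A^2$ on $E$, then $m\lambda^{-K/2}\le1+C\kappa$.*

*Proof.* We have $\int e^{-D_u(y,x)}g(y)\,dy=1$ and
$$\int_Ee^{-\lambda|y-x|_A^2/2}g(y)\,dy=m\lambda^{-K/2}+O(\kappa).$$
This proves the second claim. In the first case, convexity gives $D_u(y,x)\ge|y-x|_A/4$ outside $E$, so the complement of $E$ contributes at most $C\delta$. ∎

The next lemma adapts the comparison on sublevel sets in [13], [14] to our nonlocal equation.

**Lemma 9.** *There are $\alpha,r_0\in(0,1)$, depending only on $K,p,B$, with the following property. Assume (H), and let $r=\varrho^{-\alpha}+\tau^{1/4}\le r_0$. For each $x$ there is a positive definite $A=A(x,\varrho)$ with $\det A=1$ such that*
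$$\big|D_u(y,x)-\tfrac12|y-x|_A^2\big|\le Cr\varrho^2\quad\text{whenever }|y-x|_A\le\varrho. \tag{12}$$
*Moreover,*
$$e^{-Cr}A(x,\varrho)\le A(x,2\varrho)\le e^{Cr}A(x,\varrho). \tag{13}$$

*Proof.* Put $t=(\varrho/r)^2$. The convex set $\{D_u(\cdot,x)<t\}$ is bounded. By John's lemma, after a volume-preserving affine change it equals $RO$ with $B_1\subset O\subset B_K$. Define
$$U(z)=\big(D_u(Rz,x)-t\big)/R^2,$$
and take $\Phi$ from (M2). By (9) and (M1), $|U|+|\Phi|\le Cd^{1/K}$. In particular $t\le CR^2$, so $R$ is large when $r_0$ is small.

*Step 1: $U$ is close to $\Phi$.* Let $\delta=R^{-a}$ and $\mu=C_1(\delta+\tau)$. We choose $C_1$ large, then $a>0$ small, then $\alpha=a/(4K)$, and finally $r_0$ small. Let $\chi$ be either of the functions
$$\chi_+=U-(1+\mu)\Phi,\qquad\chi_-=(1-\mu)\Phi-U.$$
We claim that $h=-\min\chi$ is at most $C\delta^{1/K}$. We may assume $|\chi|<h/2$ on $\{d\le2\delta\}$, since otherwise (M1) gives the claim.

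Let $\Gamma$ be the set of minimizers over $\overline O$ of $\chi(z)-q\cdot z$, where $|q|\le h/(4K)$. On $\Gamma$ we have $\chi\le-h/2$, and hence $d>2\delta$. Also, $\nabla^2\chi$ is positive semidefinite there and is at most $\nabla^2U$ or $\nabla^2\Phi$, respectively. The area formula for $\nabla\chi$ gives $h^K\le C\mathcal L^K(\Gamma)$.

Fix $z\in\Gamma$, put $A=\nabla^2\Phi(z)$, and let $E=\{|y-Rz|_A\le1/\delta\}$. By (11), $E\subset B_\rho(Rz)$ with $\rho=C\delta^{-1-\beta}$. Our choices ensure that $\rho/R\le\delta$. They also ensure, by Taylor's formula and (11), that on $E$
$$\big|R^2D_\Phi(y/R,z)-\tfrac12|y-Rz|_A^2\big|\le C\delta^{-2\beta}\frac\rho R\,|y-Rz|_A^2\le\frac\delta2|y-Rz|_A^2.$$
Since $D_\chi(\cdot,z)\ge0$ on $O$, Lemma 8 applies at $Rz$ with $m=1$. For $\chi_+$ we use its first part with $\lambda=(1+\mu)(1-\delta)$. For $\chi_-$ we use its second part with $\lambda=(1-\mu)(1+\delta)$. In both cases
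$$\mu\le C\Big(\delta+\tau+\int_EF\Big),$$
with $C$ independent of $C_1$. For large $C_1$ this forces $\int_EF\ge\delta$. By (10), $R^K\mathcal L^K(\Gamma)\le(C\rho^K/\delta)^p$, which proves the claim when $a$ is small. Consequently,
$$\|U-\Phi\|_\infty\le C(R^{-4\alpha}+\tau)\le Cr^4.$$

*Step 2: Taylor expansion.* The minimum of $U$ is $-t/R^2$, attained at $z_0=x/R$. By Step 1 and $\Phi(0)\le-1/2$, it is at most $-1/4$. Thus $R$ is comparable to $\varrho/r$, and $d(z_0)\ge1/C$. Since $\Phi\ge\Phi(z_0)-Cr^4$, (11) gives $|\nabla\Phi(z_0)|\le Cr^2$.

Now take $A=\nabla^2\Phi(z_0)$. If $|y-x|_A\le\varrho$, then $|y/R-z_0|\le Cr$, and
$$D_u(y,x)=R^2\big(U(y/R)-U(z_0)\big)=\tfrac12|y-x|_A^2+O(R^2r^3).$$
This is (12), which is unaffected by undoing the affine change. To get (13), apply (12) at both scales to the vectors $y-x$ for which the larger of the two norms equals $\varrho$. ∎

When $\tau=0$, (13) shows that $A(x,2^j)$ converges to a matrix $A$ of determinant one, with relative error $O(2^{-j\alpha})$. Using (12) with $2^j$ comparable to $1+|y-x|_A$, we obtain
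$$\big|D_u(y,x)-\tfrac12|y-x|_A^2\big|\le C(1+|y-x|_A)^{2-\alpha}\quad\text{for all }x,y. \tag{14}$$
The matrix $A$ does not depend on $x$, because $|z|_A^2=\lim_{s\to\infty}2u(sz)/s^2$. We will show that $\Sigma=A^{-1}$. By a volume-preserving linear change, it suffices to treat $A=I$ in each remaining part.

### C. Convergence at Infinity

**Lemma 10.** *Let $u_n$ be potentials with complexity densities $g_n$. Suppose that $|y|^2/C-C\le u_n(y)\le C(1+|y|^2)$, and that $g_n\to g>0$ boundedly almost everywhere. Then a subsequence of $u_n$ converges locally uniformly to a potential with complexity density $g$.*

*Proof.* Convexity gives a locally uniformly convergent subsequence. Pass to the limit in $u_n^*(\eta)=\log\int e^{\eta\cdot y-u_n}g_n\,dy$, using uniform coercivity on the left and dominated convergence on the right. ∎

We first identify the possible limits, using second differences as in [14]. Suppose that $g\equiv c_0$ and that (14) holds with $A=I$. Every translate of $u$ is then the potential of a twin. By Lemma 1, for each vector $e$ the bounded function
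$$\Delta(x)=u(x+e)+u(x-e)-2u(x)$$
satisfies $P\Delta\ge\Delta$.

Choose $x_n$ with $\Delta(x_n)\to M=\sup\Delta$. Then $P(M-\Delta)(x_n)\to0$. By (14), the density of $P_{x_n}$ at $x_n+z$ is at least $e^{-C(1+|z|^2)}$. Hence $\Delta(x_n+\cdot)\to M$ in $L^1_{\rm loc}$. Again by (14),
$$\sum_{|j|<k}(k-|j|)\,\Delta(x+je)=u(x+ke)+u(x-ke)-2u(x)\le k^2|e|^2+O(k^{2-\alpha}).$$
Average over $x\in B_1(x_n)$, let $n\to\infty$, and then let $k\to\infty$. This gives $M\le|e|^2$. So $u-Q$ is concave, and $D_u(y,x)\le Q(y-x)$. Equality must hold, since $c_0e^{-D_u(\cdot,x)}$ and $\gamma$ both integrate to one.

Now return to general $g$, and let $|x_n|\to\infty$. Then $g(x_n+\cdot)\to c_0$ in $L^p_{\rm loc}$, and almost everywhere along a subsequence. By Lemma 10, a further subsequence of $D_u(x_n+\cdot,x_n)$ converges to a potential with constant complexity density. This limit satisfies (14) with $A=I$, is nonnegative, and vanishes at $0$. By the preceding argument it equals $Q$. Formula (2) and dominated convergence prove Part 1 of the theorem.

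### D. Uniqueness

Let $u_1,u_2$ be potentials for $g$, both with $A=I$, and put $w=u_1-u_2$. By (14), $w=o(|x|^s)$ for some $s\in(1,2)$. By Lemma 1, $P^{(1)}w\le w\le P^{(2)}w$. Hence, for each $x$, some convex combination $q_x$ of the two centered densities satisfies
$$w(x)=\int w(x+z)\,q_x(z)\,dz. \tag{15}$$
These densities have mean zero, obey $q_x(z)\le Ce^{-|z|^2/4}$, and tend to $\gamma$ in $L^1$ as $|x|\to\infty$. We show that $w$ is affine, by scaling arguments of the kind used in [21], [22].

*Step 1: rescaled limits are harmonic.* Consider functions $w_n(z)=a_nw(x_n+r_nz)+\ell_n(z)$, where $\ell_n$ is affine, $r_n\to\infty$ and $|w_n(z)|\le C(1+|z|)^3$. Let $\phi$ be a quadratic polynomial. Suppose that $w_n-\phi$ is maximal at $z_n$ on a ball of fixed radius about $z_n$, with $z_n$ bounded. By (15) and the Gaussian tails,
$$0\le\tfrac12r_n^{-2}\operatorname{tr}(\nabla^2\phi\,\Sigma_n)+o(r_n^{-2}), \tag{16}$$
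where $\Sigma_n$ is the covariance of $q_{x_n+r_nz_n}$. The same holds for $-w_n$. If $|x_n+r_nz_n|\to\infty$, then $\Sigma_n\to I$. Thus, on any open set where $|x_n+r_nz|\to\infty$ locally uniformly, a locally uniform limit of $w_n$ is harmonic in the viscosity sense, and hence harmonic.

*Step 2: choice of scales.* Suppose that $w$ is not affine. Let $\mathcal E(r)=\min_\ell\sup_{B_r}|w-\ell|$, the minimum being over affine functions. The sequence $2^{-js}\mathcal E(2^j)$ is eventually positive and tends to zero. So there are $r_n\to\infty$ with $\mathcal E(2^jr_n)\le2^{js}\mathcal E(r_n)$ for all $j\ge0$.

Put $w_n(z)=(w-\ell_n)(r_nz)/\mathcal E(r_n)$, where $\ell_n$ is optimal on $B_{r_n}$. The best affine approximations of $w_n$ on $B_{2^j}$ and $B_{2^{j+1}}$ differ by at most $C2^{js}$ on $B_{2^j}$. Summing these differences and using $s>1$, we obtain the first of the relations
$$|w_n(z)|\le C(1+|z|)^s,\qquad\min_\ell\sup_{B_1}|w_n-\ell|=1. \tag{17}$$
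The second holds by construction.

*Step 3: compactness away from the origin.* Fix a ball whose closure avoids $0$, and let $d$ now denote the distance to its boundary. Put $\omega_n(z,t)=\sup_{B_t(z)}|w_n-w_n(z)|$. We claim that
$$M_n=\sup\big\{(d(z)/t)^{1/2}\,\omega_n(z,t):\ z\text{ in the ball},\ 1/r_n\le t\le d(z)\big\}$$
is bounded.

Otherwise, pass to a subsequence with $M_n\to\infty$, and choose $(z_n,t_n)$ giving a value of at least $M_n/2$. By (17), $L_n=d(z_n)/t_n\to\infty$. Set $\lambda_n=r_nt_n\ge1$ and
$$W_n(\zeta)=\frac{w_n(z_n+t_n\zeta)-w_n(z_n)}{\omega_n(z_n,t_n)}.$$
Then $W_n(0)=0$ and $\sup_{B_1}|W_n|=1$. The definition of $M_n$ gives
$$|W_n(\zeta)-W_n(\zeta')|\le3\max(|\zeta-\zeta'|,1/\lambda_n)^{1/2}\quad\text{on }B_{L_n/4}. \tag{18}$$
Outside that ball, (17) and $1/\omega_n(z_n,t_n)\le2L_n^{1/2}/M_n$ give $|W_n(\zeta)|\le C(1+|\zeta|)^3$.

If $\lambda_n\to\infty$ along a subsequence, (18) gives a locally uniform subsequential limit $W$. It is harmonic by Step 1 and is $O(|\zeta|^{1/2})$, so it is constant.

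If instead $\lambda_n\to\lambda<\infty$ along a subsequence, then (15) gives, locally uniformly,
$$W_n(\zeta)=\int W_n(\zeta+z/\lambda_n)\,\gamma(z)\,dz+o(1).$$
The integrals are locally equicontinuous, so again there is a limit $W$. It is invariant under convolution with $\mathcal N(0,\lambda^{-2}I)$ and is $O(1+|\zeta|^{1/2})$. Convolving $k$ times and differentiating the kernel gives $|\nabla W(\zeta)|=O(k^{-1/4})$ for each $\zeta$, so $W$ is constant.

Both cases contradict $W(0)=0$ and $\sup_{B_1}|W|=1$. The claim follows.

*Step 4: conclusion.* By Step 3, a subsequence of $w_n$ converges locally uniformly on $\mathbb R^K\setminus\{0\}$. The limit is harmonic, bounded near $0$, and of subquadratic growth. Since $K\ge2$, the singularity is removable, and the limit is an affine function $\ell$.

By (17), after changing sign and passing to a subsequence, $\sup_{B_1}(w_n-\ell)\ge1$. Then $w_n-\ell+Q$ attains its maximum over $\overline{B_1}$ at points $z_n\to0$. Applying (16) with $\phi=\ell-Q$ gives $\operatorname{tr}\Sigma_n\to0$. This is impossible, because the densities $q_x$ are uniformly bounded. Hence $w$ is affine, and the two families coincide.

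### E. Existence

Let $f=\log(g/c_0)$, and let $T$ be the operator (3) for $\nu=\gamma\mathcal L^K$. Constants may now depend on $g$. For small $\varepsilon>0$, Lemma 2 and the contraction principle give a bounded solution of
$$w=T\big((1-\varepsilon)w-f\big),\qquad\varepsilon\|w\|_\infty\le\|f\|_\infty.$$
Then $u_\varepsilon=Q+w$ is a potential with complexity density $g_\varepsilon=e^{\varepsilon w}g$. In particular, (9) holds uniformly in $\varepsilon$. Convexity of $Q+w$ gives $|\nabla w|^2\le4\|w\|_\infty\le C/\varepsilon$.

We claim that $\varepsilon\|w\|_\infty\le C\delta$, where $\delta=\varepsilon^b$ for a small $b\in(0,1/4]$. The proof slides paraboloids as in [23]. By the gradient bound, on each ball $B_{1/\delta}(x)$ we have
$$|g_\varepsilon/c_0-e^{\varepsilon w(x)}|\le F+C\delta,\qquad F=C|f|.$$
Fix $x_0$ and a sign $\pm$. Let $\Gamma$ be the set of all maximizers of $\pm w-\delta Q(\cdot-z)$, where $|z-x_0|\le\varepsilon^{-1/2}$. Each $x\in\Gamma$ satisfies
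$$\pm\varepsilon w(x)\ge\pm\varepsilon w(x_0)-\delta/2,\qquad\pm D_w(y,x)\le\delta Q(y-x),\qquad z=x\mp\nabla w(x)/\delta.$$
On $\Gamma$, the Jacobian matrix of $x\mapsto z$ is positive semidefinite. It is at most $(1+1/\delta)I$ for the upper sign, and at most $\nabla^2u_\varepsilon/\delta$ for the lower sign. The area formula and (9) give
$$\mathcal L^K(\Gamma)\ge\delta^K\varepsilon^{-K/2}/C.$$
For small $b$ and $\varepsilon$, this exceeds the bound (10) with $\rho=1/\delta$. So some $x\in\Gamma$ has $\int_{B_{1/\delta}(x)}F<\delta$. At this point Lemma 8, with $A=I$, $\lambda=1\pm\delta$ and $m=e^{\varepsilon w(x)}$, gives $\pm\varepsilon w(x)\le C\delta$. Since $x_0$ was arbitrary, the claim follows.

Thus $g_\varepsilon\to g$ uniformly, and $g_\varepsilon$ satisfies (H) with fixed $B$ and $\tau=C\varepsilon^b$. The potential $\tilde u_\varepsilon=D_{u_\varepsilon}(\cdot,0)$ obeys
$$|\tilde u_\varepsilon(y)-Q(y)|\le C\big(\varepsilon^{-1}+\varepsilon^{-1/2}|y|\big). \tag{19}$$
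Choose $J$ with $2^J\in[1/\varepsilon,2/\varepsilon)$. Lemma 9 defines $A_j=A(0,2^j)$ for $j\ge j_0$, where $j_0$ does not depend on $\varepsilon$. Comparing (12) with (19) at the vectors with $\max(|y|,|y|_{A_J})=2^J$ shows that $A_J\to I$ as $\varepsilon\to0$. Since $J\tau^{1/4}\to0$, (13) gives
$$\|A_j-I\|\le C2^{-j\alpha}+o(1)$$
uniformly for $j_0\le j\le J$. Use (12) for $|y|\le1/(C\varepsilon)$ and (19) for larger $y$. We obtain, uniformly in $y$,
$$|\tilde u_\varepsilon(y)-Q(y)|\le C(1+|y|)^{2-\alpha}+o(1)(1+|y|)^2.$$
Lemma 10 now yields a potential $u$ with complexity density $g$ and $|u-Q|\le C(1+|y|)^{2-\alpha}$. Its matrix is $A=I$, which completes the proof of Theorem 7. ∎

## References

[1] A. Suzuki, K. Fukuzawa, and K. Yamanishi, "Foundation of calculating normalized maximum likelihood for continuous probability models," arXiv preprint, Sep. 2024.

[2] Y. M. Shtar'kov, "Universal sequential coding of single messages," *Probl. Peredachi Inf.*, vol. 23, no. 3, 1987.

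[3] A. Barron, J. Rissanen, and B. Yu, "The minimum description length principle in coding and modeling," *IEEE Trans. Inf. Theory*, vol. 44, no. 6, 1998.

[4] J. Rissanen, *Information and Complexity in Statistical Modeling*. Springer, 2007.

[5] T. Lau and G. P. T. Choi, "The normalized maximum likelihood for regular non-smooth models: Measure-theoretic foundations and geometric sampling," arXiv:2605.24477, 2026.

[6] S. Hirai and K. Yamanishi, "Efficient computation of normalized maximum likelihood codes for Gaussian mixture models with its applications to clustering," *IEEE Trans. Inf. Theory*, vol. 59, no. 11, 2013.

[7] O. Barndorff-Nielsen, *Information and Exponential Families in Statistical Theory*. Wiley, 1978.

[8] A. Banerjee, S. Merugu, I. S. Dhillon, and J. Ghosh, "Clustering with Bregman divergences," *J. Mach. Learn. Res.*, vol. 6, 2005.

[9] P. Grünwald and P. Harremoës, "Finiteness of redundancy, regret, Shtarkov sums, and Jeffreys integrals in exponential families," in *Proc. IEEE ISIT*, 2009.

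[10] P. Bartlett, P. Grünwald, P. Harremoës, F. Hedayati, and W. Kotłowski, "Horizon-independent optimal prediction with log-loss in exponential families," in *Proc. COLT*, 2013.

[11] P. Harremoës, "Statistical inference and exact saddle point approximations," arXiv:1805.02234, 2018.

[12] J. Rissanen, "Fisher information and stochastic complexity," *IEEE Trans. Inf. Theory*, vol. 42, no. 1, 1996.

[13] L. Caffarelli and Y. Y. Li, "An extension to a theorem of Jörgens, Calabi, and Pogorelov," *Comm. Pure Appl. Math.*, vol. 56, no. 5, 2003.

[14] L. Caffarelli and Y. Y. Li, "A Liouville theorem for solutions of the Monge–Ampère equation with periodic data," *Ann. Inst. H. Poincaré Anal. Non Linéaire*, vol. 21, no. 1, 2004.

[15] P. Hall and M. A. Martin, "On bootstrap resampling and iteration," *Biometrika*, vol. 75, 1988.

[16] F. Delbaen, P. Grandits, T. Rheinländer, D. Samperi, M. Schweizer, and C. Stricker, "Exponential hedging and entropic penalties," *Math. Finance*, vol. 12, 2002.

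[17] E. B. Dynkin, *Diffusions, Superdiffusions and Partial Differential Equations*. AMS, 2002.

[18] R. T. Rockafellar, *Convex Analysis*. Princeton Univ. Press, 1970.

[19] R. Azencott, *Espaces de Poisson des groupes localement compacts*, Lecture Notes in Math. 148. Springer, 1970.

[20] A. Figalli, *The Monge–Ampère Equation and Its Applications*. EMS, 2017.

[21] L. Simon, "Schauder estimates by scaling," *Calc. Var. Partial Differential Equations*, vol. 5, 1997.

[22] J. Serra, "Regularity for fully nonlinear nonlocal parabolic equations with rough kernels," *Calc. Var. Partial Differential Equations*, vol. 54, 2015.

[23] O. Savin, "Small perturbation solutions for elliptic equations," *Comm. Partial Differential Equations*, vol. 32, 2007.
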